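# Existence of moments in recursive local polynomial regression: the tail index up to constants, for every degree and start-up size

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which moments the recursive local polynomial estimator for data streams possesses when it is neither ridged nor truncated. The kernel has compact support, the covariates have conditional densities bounded above and below on a convex body in $\mathbb R^d$, and the errors are conditionally independent, nondegenerate and sufficiently integrable. The answer is fixed for all time by the $m$ initial observations whose kernel covers the design region. It is given by the tail index $\alpha$ of the inverse least singular value of a random $m\times q$ Vandermonde matrix of degree $p$. Our main result determines the order of $\alpha$ for all $d\ge2$, $p\ge1$ and $m\ge q$. With $\nu=m-q+1$,
$$\max\Big\{\frac{\nu^{1-1/d}}{64d},\ \frac\nu p\Big\}\le\alpha\le\max\Big\{11\,\nu^{1-1/d},\ \frac{2\nu}p\Big\}.$$
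For fixed $d\ge2$, a moment of order $\gamma\ge1$ therefore requires a surplus $\nu$ of order $\min\{\gamma^{d/(d-1)},p\gamma\}$, which stays bounded as the degree grows. For $1\le\gamma<\alpha$, with bounded windows, a smooth regression function and the usual bandwidths, the estimator attains the optimal pointwise rate in unconditional $L^\gamma$ norm.

## 1 Introduction

A procedure that runs on a data stream is started from a small sample and then updated for as long as observations arrive. One expects the start to be forgotten. In recursive local polynomial regression, however, the start decides which moments the estimator will have at every later time.

Recursive local polynomial estimators were studied by Vilar and Vilar (1998) and, for multivariate data arriving in windows, by Amiri and Thiam (2018). Related online smoothers appear in Gu and Lafferty (2012) and Yang and Yao (2023). Amiri and Thiam write their estimator as $S_n^{-1}T_n$, study the moments of the two factors, and state a normal limit for the product. This leaves open whether the estimator itself has moments. For the non-recursive estimator with a compactly supported kernel, Seifert and Gasser (1996) showed that the unconditional variance is infinite. The usual remedy is to perturb the denominator, as in Fan (1993). The recursion behaves differently, because it never reduces the weight of an old observation. Its algorithm begins by inverting the moment matrix at a starting time left to the user. How long must one wait before starting, in order to have a moment of a given order ever after?

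The question reduces to the lower tail of the least singular value of an $m\times q$ matrix, whose rows are the $q$ monomials of degree at most $p$ evaluated at random points. For a Gaussian matrix, the tail index is the surplus $\nu=m-q+1$, by the Wishart formula (Anderson 2003). For square matrices with independent, identically distributed rows, it is at most one (Gregoratti and Maran 2020). The closest general lower bound known to us is that of Mourtada (2022, Theorem 4). Combined with the small-ball inequality of Carbery and Wright (2001), it gives an index of at least $m/(3p)$ once $m\ge6pq$, with explicit constants. Tucci and Whiting (2014) treat random nodes on the circle, and Kunis and Nagel (2020) treat deterministic multivariate clusters.

In this paper we find the order of the index in the whole range $m\ge q$. When $d\ge2$, it is $\nu^{1-1/d}$ until $\nu$ is comparable with $q$, and $\nu/p$ afterwards. The first regime differs from the Gaussian law. It also cannot be derived from the small-ball exponent alone: that exponent is $1/p$ in every dimension, whereas for $d=1$ the index is at most $1+(\nu-1)/p$. The upper bound comes from clusters of design points. The main work is to show that no other degeneracy has a tail exponent of smaller order. We do not determine the exact value of the index, and the multiplicative constants in our tail bounds are not explicit.

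## 2 Recursive fitting and the start-up design

### 2.1 The stream and the estimator

Pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ arrive in windows $\mathbf W_1,\mathbf W_2,\dots$ of deterministic sizes $N_t\ge1$. We number them in order of arrival, write $t(i)$ for the window containing the $i$th pair, and put $N^{(n)}=N_1+\dots+N_n$. The model is $Y_i=r(X_i)+\varepsilon_i$.

Let $\mathcal P_p$ be the space of real polynomials of degree at most $p\ge1$ on $\mathbb R^d$. Its dimension is $q=q_p=\binom{p+d}d$. We write $\|P\|$ for the Euclidean norm of the coefficients of $P$, and $\phi(z)=(z^{\mathbf k})_{|\mathbf k|\le p}$. Given a point $x$, a kernel $K$ and deterministic bandwidths $h_t$, set
$$w_i=h_{t(i)}^{-d}K\Big(\frac{X_i-x}{h_{t(i)}}\Big),\qquad \phi_i=\phi(X_i-x),\qquad S_n=\sum_{i\le N^{(n)}}w_i\phi_i\phi_i^{\mathsf T}.$$
The estimator of Amiri and Thiam (2018) is
$$\widehat\beta_n=S_n^{-1}\sum_{i\le N^{(n)}}w_i\phi_iY_i .\tag{1}$$
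Once $S_{n-1}$ is invertible, it obeys the recursion
$$\widehat\beta_n=\widehat\beta_{n-1}+S_n^{-1}\sum_{t(i)=n}w_i\phi_i\big(Y_i-\phi_i^{\mathsf T}\widehat\beta_{n-1}\big).$$
Its component $\widehat\beta_{n,\mathbf k}$ estimates $\beta_{\mathbf k}=\partial^{\mathbf k}r(x)/\mathbf k!$.

### 2.2 The tail index

For $Z=(z_1,\dots,z_m)$ with $m\ge q$, the least singular value of the matrix with rows $\phi(z_i)^{\mathsf T}$ is
$$\sigma(Z)=\min_{P\in\mathcal P_p,\ \|P\|=1}\Big(\sum_{i=1}^mP(z_i)^2\Big)^{1/2}.$$
For a convex body $\mathcal S\subset\mathbb R^d$, define
$$\alpha=\alpha(d,p,m)=\sup\Big\{\gamma\ge0:\ \int_{\mathcal S^m}\sigma(Z)^{-\gamma}\,dZ<\infty\Big\},\qquad \nu=m-q+1.$$
A fixed affine bijection of $\mathbb R^d$ changes $\sigma$ by a bounded factor, and every convex body contains a homothetic copy of every other. Hence the finiteness of the integral does not depend on $\mathcal S$.

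## 3 Moments of the recursive estimator

### 3.1 Assumptions and main results

Fix $\gamma\ge1$. The statistical results use the following assumptions, in which $c$ and $C$ are positive constants.

**(A1)** There is a convex body $\mathcal S\ni x$ such that, given $X_1,\dots,X_{i-1}$, the point $X_i$ has a density lying between $c\mathbb 1_{\mathcal S}$ and $C\mathbb 1_{\mathcal S}$.

**(A2)** The function $r$ is bounded on $\mathcal S$. Given the whole design $\mathbf X=(X_i)_{i\ge1}$, the errors are independent and centred, with $\mathbb E(|\varepsilon_i|\mid\mathbf X)\ge c$ and $\mathbb E(|\varepsilon_i|^{\max(\gamma,2)}\mid\mathbf X)\le C$.

**(A3)** The kernel is nonnegative, bounded, compactly supported, and bounded away from zero near the origin.

**(A4)** There is a time $n_0$, with $m:=N^{(n_0)}\ge q$, such that

(i) for $t\le n_0$, the function $z\mapsto K((z-x)/h_t)$ is bounded away from zero on $\mathcal S$;

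(ii) for $t>n_0$, it vanishes on a subset of $\mathcal S$ of positive measure.

**(A5)** The sizes $N_t$ are bounded, $h_t\asymp t^{-1/(2p+2+d)}$, and $|r(z)-\phi(z-x)^{\mathsf T}\beta|\le C\|z-x\|^{p+1}$ on $\mathcal S$.

Assumption (A1) allows dependent and non-stationary covariates, and $x$ may be a boundary point. It is a different kind of condition from the weak dependence used by Amiri and Thiam. Assumption (A4) defines the start-up period. For the radial Epanechnikov kernel and decreasing bandwidths, $n_0$ is the last time at which $h_t>\max_{z\in\mathcal S}\|z-x\|$, provided that no bandwidth equals this radius.

Our main result concerns the index alone and uses none of these assumptions.

**Theorem 3.1** *For all $d\ge2$, $p\ge1$ and $m\ge q$,*
$$\max\Big\{\frac{\nu^{1-1/d}}{64d},\ \frac\nu p\Big\}\ \le\ \alpha(d,p,m)\ \le\ \max\Big\{11\,\nu^{1-1/d},\ \frac{2\nu}p\Big\}.\tag{2}$$

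The order $1/d$ of the constant on the left cannot be improved. Indeed, take $\nu=q$ and let $p\to\infty$. Proposition 3.1 below gives $\alpha\le2\nu/p$, while $\nu^{1/d}/p\to(d!)^{-1/d}\le e/d$.

The upper bound in (2) comes from three explicit degeneracies.

**Proposition 3.1** *For all $d\ge1$, $m\ge q$ and $1\le k\le p$,*
$$\alpha\le\nu,\qquad \alpha\le\frac{m-d}p,\qquad \alpha\le\frac dk\,(q_{k-1}+\nu-1).$$

The next result transfers the index to each component of the estimator, at each time.

**Theorem 3.2** *Assume (A1)–(A4). For every $n\ge n_0$ and every $|\mathbf k|\le p$,*
$$\mathbb E|\widehat\beta_{n,\mathbf k}|^\gamma<\infty\iff\int_{\mathcal S^m}\sigma(Z)^{-\gamma}\,dZ<\infty .$$
*In particular, the moment is finite if $\gamma<\alpha$ and infinite if $\gamma>\alpha$. Finiteness does not require (A4)(ii).*

Combining the two theorems answers the question asked in the introduction.

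**Corollary 3.1** *Assume (A1)–(A4) and $d\ge2$. At every time $n\ge n_0$, every component of $\widehat\beta_n$ has a finite moment of order $\gamma$ if*
$$\nu>\min\{(64d\gamma)^{d/(d-1)},\ p\gamma\}.$$
*No component has such a moment at any time $n\ge n_0$ if*
$$\nu<\min\{(\gamma/11)^{d/(d-1)},\ p\gamma/2\}.$$

Finally, the moments of order below $\alpha$ decay at the optimal rate of Stone (1980).

**Theorem 3.3** *Assume (A1)–(A3), (A4)(i) and (A5). If $\gamma<\alpha$, then for $|\mathbf k|\le p$,*
$$\big(\mathbb E|\widehat\beta_{n,\mathbf k}-\beta_{\mathbf k}|^\gamma\big)^{1/\gamma}=O\big(n^{-(p+1-|\mathbf k|)/(2p+2+d)}\big).$$

## 4 Applications

### 4.1 A start-up rule

Let $d\ge2$, and suppose that a finite moment of order $\gamma$ is wanted.

1. Put $m_*=q+\lfloor\min\{p\gamma,(64d\gamma)^{d/(d-1)}\}\rfloor$.
2. Until at least $m_*$ observations have arrived, use a bandwidth so large that the kernel is bounded away from zero on $\mathcal S$.
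3. Compute (1), and continue the recursion with the usual bandwidths.

Under (A1)–(A3) and (A5), the resulting estimator satisfies Theorem 3.3, with no ridge parameter. For the low degrees used in practice, the term $p\gamma$ gives the minimum in step 1. The other term shows that the necessary surplus does not keep growing with the degree. This is a multivariate effect. For $d=1$, Proposition 3.1 gives $\alpha\le1+(\nu-1)/p$, so every moment of order greater than one needs a surplus proportional to $p$.

### 4.2 Which designs produce the heavy tail

The three bounds of Proposition 3.1 correspond to points near a smooth hypersurface of degree $p$, points near a hyperplane, and a cluster of points. The first is the mechanism that determines the index for Gaussian matrices, and the second gives the right order when $\nu\ge q$. Clusters can be more dangerous than both. For example, take $d=2$, $p=16$ and $\nu=11$. The first two bounds are $11$ and $161/16$, and the third, with $k=4$, is $10$.

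## 5 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. In Sects. 5.1 and 5.2 they may depend on $d$, $p$ and $m$, and the points $z_1,\dots,z_m$ are independent and uniform on $[0,1]^d$. If $\mathbb P(\sigma\le\epsilon)\le C\epsilon^a$ for all small $\epsilon$, then $\alpha\ge a$. If $\mathbb P(\sigma\le\epsilon)\ge c\epsilon^a$ for all small $\epsilon$, then $\alpha\le a$.

### 5.1 Proof of Proposition 3.1 and of the upper bound in Theorem 3.1

*A smooth hypersurface.* Given $z_2,\dots,z_{q-1}$, choose linearly independent $P_0,P_1\in\mathcal P_p$ vanishing at these points. Since $P_0/P_1$ is not constant, $P_1\nabla P_0-P_0\nabla P_1$ is nonzero at almost every $z_1$. The polynomial $P=P_1(z_1)P_0-P_0(z_1)P_1$ then vanishes at $z_1,\dots,z_{q-1}$ and has nonzero gradient at $z_1$. Each of the remaining $\nu$ points falls in $\{|P|\le\epsilon\}$ with probability at least a positive multiple of $\epsilon$. Fatou's lemma gives $\liminf_{\epsilon\to0}\epsilon^{-\nu}\mathbb P(\sigma\le\epsilon)>0$.

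*A hyperplane.* With probability at least $c\delta^{m-d}$, all the points lie within $\delta$ of the hyperplane $\{\ell=0\}$ through $z_1,\dots,z_d$, where $\ell$ is affine with unit gradient. Taking $P=\ell^p$ gives $\sigma\le C\delta^p$.

*A cluster.* Let $N=q_{k-1}+\nu\le m$. With probability at least $c\delta^{d(N-1)}$, the first $N$ points lie within $\delta$ of $z_1$. Require that $P$ vanish at the other $m-N$ points, and that all its derivatives of order less than $k$ vanish at $z_1$. These are $q-1$ linear conditions, so they have a solution of norm one. Hence $\sigma\le C\delta^k$. This proves the proposition.

We now deduce the upper bound in (2). If $\nu\ge q$, then $\alpha\le(m-d)/p\le2\nu/p$. If $\nu^{1/d}\le2e$, then $\alpha\le\nu\le2e\,\nu^{1-1/d}$. In the remaining case, let $k$ be the largest integer with $q_{k-1}\le\nu$, so that $1\le k\le p$. Since $\nu<q_k\le(e(k+d)/d)^d$, we have $k>d\nu^{1/d}/(2e)$. Therefore $\alpha\le2d\nu/k\le4e\,\nu^{1-1/d}$, and $4e<11$. $\square$

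### 5.2 Proof of the lower bound in Theorem 3.1

When $\sigma$ is small, some polynomial nearly vanishes at all the points, and the rows of the matrix satisfy $\nu$ approximate linear relations. We call a point flat if this polynomial nearly vanishes there to a high order, which will depend only on $d$. Lemma 5.3 treats relations that involve many non-flat points. Lemma 5.4 shows that flat points are rarely numerous. Lemma 5.5 treats relations carried by few points.

Write $|P|_{k,z}=\max_{|\mathbf j|\le k}|\partial^{\mathbf j}P(z)|$. The first lemma collects standard sublevel estimates; see Carbery et al. (1999).

**Lemma 5.1**

(a) *If $f$ is a nonzero polynomial of degree at most $n$ in each variable, and $0<\theta$ satisfies $\theta n<1$, then $|f|^{-\theta}$ is integrable on the unit cube.*

(b) *For $P\in\mathcal P_p$, $k\ge1$ and $\epsilon,\eta>0$, the set $\{z\in[0,1]^d:|P(z)|\le\epsilon,\ |P|_{k,z}\ge\eta\}$ has measure at most $C(\epsilon/\eta)^{1/k}$. In particular, if $\|P\|=1$, then $\{z\in[0,1]^d:|P(z)|\le\epsilon\}$ has measure at most $C\epsilon^{1/p}$.*

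*Proof* (a) Factor $f$ over $\mathbb C$ as a polynomial in its last variable, and let $a$ be its leading coefficient. By Hölder's inequality, the integral in that variable is at most $C|a|^{-\theta}$. Since $a$ is a nonzero polynomial in the other variables, induction applies.

(b) We may assume $\epsilon<\eta$. Each partial derivative of order $l$ is a fixed linear combination of finitely many directional derivatives of order $l$. It therefore suffices to consider the set where $|P|\le\epsilon$ and one fixed directional derivative, of some order $1\le l\le k$, has modulus at least $c\eta$. On a line in that direction, the second condition defines at most $p+1$ intervals. If the first condition holds on a subset of measure $\mu$ of such an interval, this subset contains $l+1$ points at mutual distances at least $c\mu$. Their divided difference gives $c\eta\le C\epsilon\mu^{-l}$. Integrating over the lines proves the bound. For the last assertion, Taylor's formula gives $|P|_{p,z}\ge c$ on the cube when $\|P\|=1$. $\square$

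The next lemma is the maximal-volume selection of Goreinov and Tyrtyshnikov (2001). For $R\subset\{1,\dots,m\}$, let $v_R$ be the restriction of $v\in\mathbb R^m$ to $R$.

**Lemma 5.2** *Let $\mathcal D\subset\mathbb R^m$ be a subspace on which $\|v_R\|\ge\tau\|v\|$, with $\tau>0$. There are a set $J\subset R$ with $|J|=\dim\mathcal D$, and vectors $v^{(j)}\in\mathcal D$ for $j\in J$, such that $v^{(j)}_i=\mathbb 1_{\{i=j\}}$ for $i\in J$ and $\|v^{(j)}\|\le\sqrt m/\tau$.*

*Proof* Write a basis of $\mathcal D$ as the columns of a matrix. Among the rows in $R$, choose a set $J$ giving a maximal minor of largest modulus. This minor is nonzero, so the vectors $v^{(j)}$ exist. Cramer's rule gives $|v^{(j)}_i|\le1$ for $i\in R$, and the norm bound follows. $\square$

For $J\subset\{1,\dots,m\}$, put
$$\mathcal K_J=\{P\in\mathcal P_p:\ \|P\|\le1,\ |P(z_i)|\le\epsilon\text{ for all }i\notin J\}.$$

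**Lemma 5.3** *Fix $J$, $k\ge1$ and $\epsilon,\epsilon',\eta>0$. Consider the event that, for each $j\in J$, every $P\in\mathcal K_J$ satisfies $|P(z_j)|\le\epsilon'$ and some $P\in\mathcal K_J$ satisfies $|P|_{k,z_j}\ge\eta$. Its probability is at most $C(\epsilon'/\eta)^{|J|/k}$.*

*Proof* Condition on the points outside $J$; this fixes $\mathcal K_J$. Choose $P_1,\dots,P_q\in\mathcal K_J$ whose determinant has largest modulus. Every element of $\mathcal K_J$ is a combination of these with coefficients in $[-1,1]$. Thus each $z_j$, $j\in J$, must lie in
$$\bigcup_{l\le q}\{z:\ |P_l(z)|\le\epsilon',\ |P_l|_{k,z}\ge\eta/q\}.$$
Apply Lemma 5.1(b) and independence. $\square$

From now on, let $d\ge2$ and put
$$b=4d,\qquad M=\big(\lfloor p/(2d)\rfloor+1\big)^d .$$
Then $(p/(2d))^d<M\le q$. The proof of the next lemma trades order of vanishing for degree by differentiation. This is a familiar device in the study of multiplicities; compare Ein et al. (1995).

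**Lemma 5.4** *Let $p\ge b$. The probability that some $P\in\mathcal P_p$ of norm one satisfies $|P|_{2b,z_i}\le\eta$ for $i=1,\dots,M$ is at most $C\eta^{M/(6p)}$.*

*Proof* Let
$$\mathcal L_i=\{P\in\mathcal P_p:\ \|P\|\le1,\ |P|_{2b,z_l}\le\eta\text{ for all }l<i\}.$$
Call $i\le M$ *new* if some $L\in\mathcal L_i$ has $|L(z_i)|>\eta^{1/3}$. We claim that, for small $\eta$, every configuration has at most $M/2$ new indices.

Consider the increasing sequence of quadratic forms on $\mathcal P_p$,
$$Q_i(P)=\|P\|^2+\eta^{-2}\sum_{l\le i}\sum_{|\mathbf j|\le b}|\partial^{\mathbf j}P(z_l)|^2 .$$
We have $\det Q_0=1$ and $\det Q_M\le C\eta^{-2q}$.

Let $i$ be new, with witness $L$. By Euler's identity, the operator
$$\Pi_nP=P-n^{-1}(z-z_i)\cdot\nabla P$$
maps $\mathcal P_n$ into $\mathcal P_{n-1}$ and preserves the value at $z_i$. Hence $\widetilde L=\Pi_{p-b+1}\cdots\Pi_pL$ belongs to $\mathcal P_{p-b}$ and satisfies
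$$\widetilde L(z_i)=L(z_i),\qquad\|\widetilde L\|\le C,\qquad|\widetilde L|_{b,z_l}\le C\eta\quad(l<i).$$

The $q_b$ polynomials $(z-z_i)^{\mathbf j}\widetilde L$, $|\mathbf j|\le b$, lie in $\mathcal P_p$. Their Gram determinant for $Q_{i-1}$ is at most $C$. The square matrix of their derivatives of order at most $b$ at $z_i$ is triangular, with diagonal entries $\mathbf j!\,L(z_i)$. Their Gram determinant for $Q_i$ is therefore at least
$$\eta^{-2q_b}|L(z_i)|^{2q_b}\ge\eta^{-4q_b/3}.$$
All eigenvalues of $Q_i$ relative to $Q_{i-1}$ are at least one. By interlacing, their product is at least the ratio of the two Gram determinants. Thus
$$\det Q_i\ge c\,\eta^{-4q_b/3}\det Q_{i-1}.$$
For small $\eta$, the number of new indices is consequently at most
$$\frac{3q}{2q_b}=\frac32\prod_{l=1}^d\frac{p+l}{b+l}\le\frac32\Big(\frac p{4d}\Big)^d\le\frac32\,2^{-d}M\le\frac M2 .$$
This proves the claim.

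Let $A_i$ be the event that $i$ is not new and $\mathcal L_i$ contains a polynomial of norm one. It is determined by $z_1,\dots,z_i$. Since $\mathcal L_i$ depends only on $z_1,\dots,z_{i-1}$, Lemma 5.1(b) gives
$$\mathbb P(A_i\mid z_1,\dots,z_{i-1})\le C\eta^{1/(3p)}.$$
On the event in the statement, at least $M/2$ of the $A_i$ occur. A union bound over the possible sets of indices completes the proof. $\square$

If a relation with nonzero coefficients holds on $N$ points for all polynomials of degree $p$, then the polynomials of degree $p/2$ span at most $N/2$ dimensions on these points. This is a classical inequality for Cayley–Bacharach sets (Geramita et al. 1993; Eisenbud et al. 1996). The next lemma is a quantitative version, in which the coefficients may have very different sizes.

**Lemma 5.5** *Let $A\ge1$ and $0<\tau<1$. Consider the event that there are a set $F$ with $|F|\le M$, and real numbers $(v_i)_{i\in F}$ of which at least $\nu/2$ equal one, such that*
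$$\Big|\sum_{i\in F}v_iP(z_i)\Big|\le A\tau\|P\|\qquad\text{for all }P\in\mathcal P_p .\tag{3}$$
*Its probability is at most $C\tau^{\nu^{1-1/d}/8}$, where $C$ may depend on $A$.*

*Proof* For each $N\le M$, fix $N$ distinct monomials $g_1,\dots,g_N$ of degree at most $\lceil N^{1/d}\rceil-1$ in each variable. Their total degrees are at most $p/2$, by the definition of $M$. For a set $I$ of $N$ indices, put
$$D_I=\det\big(g_l(z_i)\big)_{i\in I,\ l\le N}.$$
This is a nonzero polynomial in the coordinates of the points, of degree less than $N^{1/d}$ in each coordinate. By Lemma 5.1(a),
$$\mathbb E|D_I|^{-1/|I|^{1/d}}<\infty .\tag{4}$$

Suppose that (3) holds. For $0\le s\le1$, define
$$I_s=\{i\in F:|v_i|\ge\tau^s\},\qquad N(s)=|I_s|,\qquad\Lambda(s)=\int_0^sN(u)\,du .$$
Then $\nu/2\le N(s)\le M$. Apply (3) to the products $g_lg_{l'}$, and move the terms outside $I_s$ to the right side. Every entry of the $N(s)\times N(s)$ matrix
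$$\Big(\sum_{i\in I_s}v_i\,g_l(z_i)g_{l'}(z_i)\Big)_{l,l'}$$
is then bounded by $C\tau^s$. The determinant of this matrix is $D_{I_s}^2\prod_{i\in I_s}v_i$. Write $\min(|v_i|,1)=\tau^{s_i}$. Since $\sum_{i\in I_s}(s-s_i)=\Lambda(s)$, we obtain
$$D_{I_s}^2\le C\prod_{i\in I_s}\frac{\tau^s}{|v_i|}\le C\tau^{\Lambda(s)} .\tag{5}$$

Put $\kappa=\nu^{1-1/d}/4$. We claim that
$$\Lambda(s)\ge\kappa N(s)^{1/d}\quad\text{for some }s\in[1/2,1].\tag{6}$$
Otherwise $\Lambda'\Lambda^{-d}>\kappa^{-d}$ almost everywhere on $[1/2,1]$. Integration gives
$$\Lambda(1/2)^{1-d}>\tfrac12(d-1)\kappa^{-d}\ge2\cdot4^{d-1}\nu^{1-d},$$
which contradicts $\Lambda(1/2)\ge\nu/4$.

By (5) and (6), some nonempty set $I$ with $|I|\le M$ satisfies $|D_I|^{1/|I|^{1/d}}\le C\tau^{\kappa/2}$. Markov's inequality with (4), and a union bound over $I$, give the result. $\square$

*Completion of the proof.* Suppose that $\sigma\le\epsilon$. There is a polynomial $P_*$ of norm one with $|P_*(z_i)|\le\epsilon$ for all $i$. By the singular value decomposition, there is also a subspace $\mathcal C\subset\mathbb R^m$ of dimension $m-q+1=\nu$ such that
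$$\Big|\sum_{i=1}^mv_iP(z_i)\Big|\le\epsilon\|v\|\,\|P\|\qquad(v\in\mathcal C,\ P\in\mathcal P_p).\tag{7}$$
Whenever Lemma 5.2 is applied to a subspace of $\mathcal C$, inequality (7) with $v=v^{(j)}$ gives
$$|P(z_j)|\le C\epsilon/\tau\qquad(j\in J,\ P\in\mathcal K_J).\tag{8}$$
Moreover, $P_*\in\mathcal K_J$ for every $J$.

First apply Lemma 5.2 to $\mathcal C$ itself, with $R=\{1,\dots,m\}$ and $\tau=1$. Since $|P_*|_{p,z}\ge c$ on the cube, (8) and Lemma 5.3 with $k=p$ give $\mathbb P(\sigma\le\epsilon)\le C\epsilon^{\nu/p}$. Hence $\alpha\ge\nu/p$.

If $p<4d$, or if $\nu>M$, then $\nu/p\ge\nu^{1-1/d}/(4d)$ and we are done. We may therefore assume that $p\ge b$ and $\nu\le M$. Put
$$\tau=\epsilon^{1/2},\qquad\eta=\epsilon^{1/4},\qquad F=\{i:\ |P_*|_{2b,z_i}\le\eta\},$$
and let $R$ be the complement of $F$. The map $v\mapsto v_R$ on $\mathcal C$ has $\nu$ singular values, counting zeros. One of the following three cases occurs.

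*Case 1: at least $\nu/2$ of the singular values are at least $\tau$.* Apply Lemma 5.2 to the span of the corresponding singular vectors. We obtain $J\subset R$ with $|J|\ge\nu/2$. By (8) and the definition of $R$, the event of Lemma 5.3 occurs with $k=2b=8d$ and $\epsilon'=C\epsilon^{1/2}$. The union of these events over $J$ has probability at most $C\epsilon^{\nu/(64d)}$.

*Case 2: $|F|\ge M$.* By Lemma 5.4 and a union bound over subsets, this has probability at most $C\epsilon^{M/(24p)}$. Since $\nu\le M$ and $M^{1/d}>p/(2d)$, the exponent is at least $\nu^{1-1/d}/(48d)$.

*Case 3: $|F|<M$, and more than $\nu/2$ of the singular values are less than $\tau$.* There is then a subspace $\mathcal D\subset\mathcal C$, of dimension greater than $\nu/2$, on which $\|v_R\|\le\tau\|v\|$. Apply Lemma 5.2 to $\mathcal D$, using all $m$ coordinates and the constant $1$, and let $v$ be the sum of the resulting vectors. Then $\|v\|\le C$, more than $\nu/2$ coordinates of $v$ equal one, and $\|v_R\|\le C\tau$. For small $\epsilon$, the coordinates equal to one therefore lie in $F$. Dropping the coordinates in $R$ from (7) yields (3). By Lemma 5.5, this has probability at most $C\epsilon^{\nu^{1-1/d}/16}$.

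Adding the three bounds gives $\mathbb P(\sigma\le\epsilon)\le C\epsilon^{\nu^{1-1/d}/(64d)}$. This completes the proof of Theorem 3.1. $\square$

### 5.3 Proof of Theorem 3.2

Take $x=0$, and write $\sigma=\sigma(X_1,\dots,X_m)$. By (A1), the joint density of these points is bounded above and below on $\mathcal S^m$.

*Sufficiency.* By (A4)(i), $S_n\ge c\sigma^2I_q$. A least squares fit is a projection, so $\widehat\beta_n^{\mathsf T}S_n\widehat\beta_n\le\sum_iw_iY_i^2$. With (A2), this gives
$$\mathbb E(\|\widehat\beta_n\|^\gamma\mid\mathbf X)\le C_n\sigma^{-\gamma},\tag{9}$$
where $C_n$ is deterministic. Under (A5), $C_n$ grows at most polynomially in $n$.

*Necessity.* Let $\lambda(P)$ be the coefficient of $z^{\mathbf k}$ in $P$, and put
$$\sigma_\lambda(Z)=\min_{\lambda(P)=1}\Big(\sum_{i\le m}P(z_i)^2\Big)^{1/2}.$$
By (A1) and (A4)(ii), given the first $m$ points, there is probability at least $c_n>0$ that $w_i=0$ for all $m<i\le N^{(n)}$. On this event, $\widehat\beta_{n,\mathbf k}=\sum_{i\le m}a_iY_i$, where the $a_i$ depend only on the design and $\sum_ia_iP(X_i)=\lambda(P)$ for all $P\in\mathcal P_p$. Hence $\|a\|\ge1/\sigma_\lambda$.

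For a centred variable $\xi$ and a constant $u$, we have $\mathbb E|\xi+u|\ge\frac12\mathbb E|\xi|$. Jensen's inequality and (A2) therefore give, on the same event,
$$\mathbb E(|\widehat\beta_{n,\mathbf k}|^\gamma\mid\mathbf X)\ge c\max_i|a_i|^\gamma\ge c\,\sigma_\lambda^{-\gamma}.$$
Thus a finite moment implies $\int_{\mathcal S^m}\sigma_\lambda^{-\gamma}<\infty$.

It remains to replace $\sigma_\lambda$ by $\sigma$. Let $U$ be a closed ball in the interior of $\mathcal S$. For $g\in GL_{d+1}(\mathbb R)$ near the identity, write
$$g(1,z)=\rho_g(z)\,(1,T_gz),\qquad P^g(z)=\rho_g(z)^pP(T_gz).$$
The map $P\mapsto P^g$ is the action of $g$ on forms of degree $p$ in $d+1$ variables, and this action is irreducible. Also, $\lambda(P^g)$ is a polynomial in $g$. It therefore cannot vanish on a neighbourhood of the identity unless $P=0$. So there are $g_1,\dots,g_q$, as close to the identity as we wish, with $\max_l|\lambda(P^{g_l})|\ge c\|P\|$ for all $P$. We choose them so that each $T_{g_l}^{-1}$ maps $U$ diffeomorphically into $\mathcal S$.

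Apply this to a polynomial attaining $\sigma(Z)$. For $Z\in U^m$, we obtain
$$\sigma(Z)^{-\gamma}\le C\sum_{l\le q}\sigma_\lambda\big(T_{g_l}^{-1}z_1,\dots,T_{g_l}^{-1}z_m\big)^{-\gamma}.$$
A change of variables gives $\int_{U^m}\sigma^{-\gamma}<\infty$. By Sect. 2.2, the same holds on $\mathcal S^m$. $\square$

### 5.4 Proof of Theorem 3.3

Take $x=0$, $a=1/(2p+2+d)$ and $s=\max(\gamma,2)$. Put $H_n=\operatorname{diag}(h_n^{|\mathbf k|})$, $\psi_i=\phi(X_i/h_n)$ and $\delta_i=r(X_i)-\phi_i^{\mathsf T}\beta$. Then
$$H_n(\widehat\beta_n-\beta)=\widetilde S_n^{-1}\xi_n,\qquad\widetilde S_n=\frac1n\sum_iw_i\psi_i\psi_i^{\mathsf T},\qquad\xi_n=\frac1n\sum_iw_i\psi_i(\delta_i+\varepsilon_i),$$
where the sums run over $i\le N^{(n)}$.

*The vector $\xi_n$.* Let $V_n(u)=\sum_ih_{t(i)}^{u-d}\mathbb 1_{\{w_i>0\}}$. By (A1) and (A3), the number of nonzero weights in the windows $2^l\le t<2^{l+1}$ is stochastically dominated by a binomial variable with mean at most $C2^lh_{2^l}^d$. Since $2^lh_{2^l}^d\ge c$, the $L^s$ norm of this number is also at most $C2^lh_{2^l}^d$. Summing over $l$ gives
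$$\|V_n(u)\|_{L^s}\le Cnh_n^u\qquad\text{whenever }au<1.$$
When $w_i>0$, we have $\|\psi_i\|\le C(h_{t(i)}/h_n)^p$ and $|\delta_i|\le Ch_{t(i)}^{p+1}$. The part of $\xi_n$ containing the $\delta_i$ is therefore bounded by $Cn^{-1}h_n^{-p}V_n(2p+1)$. By the Marcinkiewicz–Zygmund inequality, the other part has conditional $L^s$ norm at most $Cn^{-1}h_n^{-p}V_n(2p-d)^{1/2}$. Hence
$$\|\xi_n\|_{L^s}\le C\big(h_n^{p+1}+(nh_n^d)^{-1/2}\big)\le Ch_n^{p+1}.\tag{10}$$

*The matrix $\widetilde S_n$.* Choose disjoint closed balls $B_1,\dots,B_q\subset\mathcal S$, close to the origin, such that $\sigma(z_1,\dots,z_q)\ge c$ whenever $z_l\in B_l$ for all $l$. For large $n$, convexity gives $h_nB_l\subset\mathcal S$. By (A3), every point of $h_nB_l$ arriving in a window $n/2<t\le n$ has weight at least $ch_n^{-d}$.

Let $G_n$ be the event that each set $h_nB_l$ receives at least $cnh_n^d$ points in these windows. For $c$ small enough, (A1) and Chernoff's bound give $\mathbb P(G_n^c)\le C\exp(-c'nh_n^d)$ for some $c'>0$. On $G_n$, grouping the points into $q$-tuples, one from each set, shows that the least eigenvalue of $\widetilde S_n$ is bounded away from zero. By (10),
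$$\mathbb E\big[\mathbb 1_{G_n}\|H_n(\widehat\beta_n-\beta)\|^\gamma\big]\le Ch_n^{(p+1)\gamma}.$$

*The exceptional event.* Choose $\gamma'\in(\gamma,\alpha)$. The event $G_n$ depends only on the design. Hence (9) and Hölder's inequality give
$$\mathbb E\big[\mathbb 1_{G_n^c}\|\widehat\beta_n-\beta\|^\gamma\big]\le Cn^C\big(1+\mathbb E\sigma^{-\gamma'}\big)^{\gamma/\gamma'}\,\mathbb P(G_n^c)^{1-\gamma/\gamma'}.$$
This decays faster than any power of $n$, and the theorem follows. $\square$

## References

Amiri A, Thiam B (2018) Regression estimation by local polynomial fitting for multivariate data streams. Stat Papers 59:813–843

Anderson TW (2003) An introduction to multivariate statistical analysis, 3rd edn. Wiley, Hoboken

Carbery A, Christ M, Wright J (1999) Multidimensional van der Corput and sublevel set estimates. J Am Math Soc 12:981–1015

Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math Res Lett 8:233–248

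Ein L, Küchle O, Lazarsfeld R (1995) Local positivity of ample line bundles. J Differ Geom 42:193–219

Eisenbud D, Green M, Harris J (1996) Cayley–Bacharach theorems and conjectures. Bull Am Math Soc 33:295–324

Fan J (1993) Local linear regression smoothers and their minimax efficiencies. Ann Stat 21:196–216

Geramita AV, Kreuzer M, Robbiano L (1993) Cayley–Bacharach schemes and their canonical modules. Trans Am Math Soc 339:163–189

Goreinov SA, Tyrtyshnikov EE (2001) The maximal-volume concept in approximation by low-rank matrices. Contemp Math 280:47–51

Gregoratti M, Maran D (2020) Least singular value and condition number of a square random matrix with i.i.d. rows. arXiv:2004.06757

Gu H, Lafferty J (2012) Sequential nonparametric regression. arXiv:1206.6408

Kunis S, Nagel D (2020) On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. Linear Algebra Appl 604:1–20

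Mourtada J (2022) Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann Stat 50:2157–2178

Seifert B, Gasser T (1996) Finite-sample variance of local polynomials: analysis and solutions. J Am Stat Assoc 91:267–275

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Stat 8:1348–1360

Tucci GH, Whiting PA (2014) Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. J Theor Probab 27:826–862

Vilar JA, Vilar JM (1998) Recursive estimation of regression functions by local polynomial fitting. Ann Inst Stat Math 50:729–754

Yang Y, Yao F (2023) Online estimation for functional data. J Am Stat Assoc 118:1630–1644
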